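# Horizon-Free Safety from Pointwise Bayesian Barrier Constraints under Fast Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian safety filters impose a control barrier condition one sampling instant at a time, at a fixed confidence level. We bound their risk uniformly in the horizon. We consider smooth time-invariant control-affine systems with bounded inputs, while they remain in a bounded operating region. The prior encodes a known but arbitrary relative degree $r$, and both the constraint and the initial condition carry a positive margin.

Suppose the mean–variance (Cantelli) constraint is met under the exact posterior. Then, for every such prior and every fixed confidence level, the probability of ever becoming unsafe tends to zero with the sampling period $\tau$ and the state measurement error. For bounded priors and exact states it is exponentially small in $1/\tau$. For Gaussian process regression on noisy derivatives with variance-triggered storage, a margin $\tau^{1/\max(2,2r-1)}$ suffices, up to logarithms and a polynomial in the information gain and the plant's norm. The exponent in this bound cannot be improved. Neither result requires excitation. In contrast, the chance constraint that the Cantelli constraint was introduced to approximate can lead to failure with probability one, at any confidence level below one.

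## 1. Introduction

A robot that learns its dynamics while it operates must act on an uncertain model. Control barrier functions (CBFs) reduce safety to an inequality on the current input (Ames et al., 2019), and exponential CBFs do so at any relative degree (Nguyen and Sreenath, 2016). Khojasteh et al. (2020) combined them with online Gaussian process (GP) regression. Their filter asks that the inequality hold with posterior probability $p$, and enforces this through the posterior mean and variance.

The resulting guarantee concerns one sampling interval, also in the journal version (Dhiman et al., 2023), which leaves the case of a fixed plant in a reproducing kernel Hilbert space (RKHS) open. What matters in operation is the probability that the trajectory is ever unsafe. Combining one-step guarantees gives bounds that deteriorate with the number of steps (Mestres et al., 2025), and hence with faster sampling.

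There are two established routes to trajectory guarantees. The first uses confidence bounds that hold at all states and times, with a multiplier on the standard deviation that grows with the information gain. Castañeda et al. (2022) and Capone et al. (2025) obtain safe online learning in this way at relative degree one. The latter also explore when the filter is infeasible. The second route applies martingale inequalities over a finite horizon, either to an observed barrier value (Cosner et al., 2024) or to its posterior estimate (Lin and Egerstedt, 2026). For high relative degree or unmatched uncertainty, other designs regress directly on the residual of the barrier condition (Aali and Liu, 2024), modify the adaptation law (Lopez and Slotine, 2023), or use model-free funnel constructions (Lanza et al., 2026).

High relative degree poses a particular obstacle. The barrier condition contains derivatives of the dynamics, and fast sampling need not reduce its posterior variance (Section 8). We therefore do not try to show that the barrier condition is learned. We show that its *integral over the recent past* is known accurately, and that this is enough.

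We make the following **contributions**. The guarantees assume smooth dynamics, a prior that encodes the relative degree, bounded inputs and a positive margin, and they hold while the state is in a bounded region.

- First, we prove a maximal inequality for sums whose terms satisfy a Cantelli constraint but need not be observed (Proposition 1).
- Second, for an arbitrary prior and its exact posterior, we bound the probability of ever failing while the constraint is met. The bound vanishes with the sampling period and the measurement error, for every fixed $p$ (Theorem 1).
- Third, we prove a horizon-free bound for GP regression with a fixed plant and variance-triggered storage (Theorem 2). For strictly feasible plants, short probes remove the feasibility assumption, both here and for bounded priors (Theorem 3).
- Finally, we show that the exponent in Theorem 2 is sharp and that the chance constraint itself is unsound (Propositions 2–4).

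**Notation, remarks and all proofs are in the appendix.**

## 2. Background

Consider the system
$$\dot x=f(x)+g(x)u=F(x)\underline u,\qquad \underline u=(1,u),\tag{1}$$
with $x\in\mathbb R^n$ and $u$ in a compact set $\mathcal U\subset\mathbb R^m$. The *operating region* $\mathcal X$ is a closed ball, and $\mathcal D$ is the concentric closed ball with radius larger by one. The safe set is $\mathcal C=\{x\in\mathcal D:h(x)\ge0\}$, where $h\in C^{r+1}(\mathcal D)$.

### 2.1 Known Dynamics: Exponential Control Barrier Functions

Let $\mathcal M_r$ be the set of models $G=[f\ g]$ in $C^r(\mathcal D)$ with $\mathcal L_g\mathcal L_f^ih\equiv0$ for $0\le i\le r-2$. Write $\|G\|$ for the $C^r$ norm. Fix $\lambda_1,\dots,\lambda_r>0$ and let $P(s)=\prod_i(s+\lambda_i)=\sum_{i=0}^ra_is^i$. Define
$$\eta_G^i=\mathcal L_f^ih\quad(i<r),\qquad \eta_G^r=\nabla\eta_G^{r-1}\cdot G\underline u,\qquad \mathrm{CBC}_G(x,u)=\sum_{i=0}^ra_i\eta_G^i.\tag{2}$$

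Along a trajectory of $F\in\mathcal M_r$, put $\psi_0=h(x(t))$ and $\psi_i=\dot\psi_{i-1}+\lambda_i\psi_{i-1}$. Then $\psi_r=\mathrm{CBC}_F$. If $\psi_i\ge0$ throughout and $\psi_{i-1}(0)\ge0$, then $\psi_{i-1}\ge0$ throughout. For a margin $\zeta\in(0,1]$, we use the initial condition
$$\psi_i(0)\ge0\quad(i<r-1),\qquad \lambda_r\psi_{r-1}(0)\ge\zeta.\tag{3}$$

### 2.2 Unknown Dynamics: Pointwise Bayesian Constraints

At time $t_k=k\tau$, with $\tau\le1$, the controller receives $x_k$ with $|x_k-x(t_k)|\le\varrho\le1$. It chooses $u_k\in\mathcal U$ and holds it until $t_{k+1}$. Let $\mathcal F_k$ be its information at step $k$, including $x_k$ and $u_k$, and let $\pi_k$ be its belief on $\mathcal M_r$. Write $\mathrm{CBC}_k(G)=\mathrm{CBC}_G(x_k,u_k)$.

For $p\in(0,1)$, the *chance constraint* is
$$\pi_k(\mathrm{CBC}_k\ge\zeta)\ge p.\tag{4}$$
Khojasteh et al. (2020) enforce it through the stronger *Cantelli constraint*
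$$\mathbb E_{\pi_k}[\mathrm{CBC}_k]\ge\zeta+\beta\,\mathrm{sd}_{\pi_k}[\mathrm{CBC}_k],\qquad\beta=\sqrt{p/(1-p)},\tag{5}$$
where both moments are required to be finite. If $\mathrm{CBC}_k$ is Gaussian, then (4) at a level above $1/2$ is an instance of (5) at another level.

## 3. Problem Statement

Call step $k$ *certified* if (5) holds. A *window* is a set of consecutive steps $j,\dots,k$ with $(k-j+1)\tau\le1$.

Fix a budget $b\ge0$. The *run* ends at the first step $T$ at which $x_T\notin\mathcal X$, or at which some window ending at $T$ contains more than $b/\tau$ uncertified steps. We allow $T=\infty$, and the run may also be ended earlier at a stopping time. The original filter has $b=0$. Otherwise the inputs are arbitrary and may be chosen adversarially.

A *failure* is the event that (3) holds and $x(t)\notin\mathcal C$ at some finite time $t\le t_T$. For example, suppose (3) holds, every step is certified, and $\mathcal X$ contains the $\varrho$-neighborhood of $\mathcal C$. Then absence of failure means safety for all $t\ge0$.

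**Problem 1.** Bound the probability of failure, uniformly in the horizon, when $F$ is drawn from a prior and $\pi_k$ is its exact posterior.

**Problem 2.** Do the same when $F$ is fixed and $\pi_k$ is obtained by GP regression.

## 4. A Maximal Inequality for Unobserved Increments

Let $\chi_l$ indicate that step $l$ is certified. The *deficit* of a model $G$ is
$$Z_{j,k}(G)=\tau\sum_{l=j}^k\chi_l\big(\zeta-\mathrm{CBC}_l(G)\big),\qquad Z_{j,j-1}=0.$$
Its terms were certified under different beliefs, and the controller may never learn their true values. Our starting point is that (5) survives a moderate reweighting of the belief.

**Lemma 1.** *Let $\mathbb E_\pi Y\ge\beta\,\mathrm{sd}_\pi Y$ and $\pi(K)\ge1-p/2$. If $\omega>0$ on $K$ and $\sup_K\omega\le e^{\sqrt p}\inf_K\omega$, then $\int_K\omega Y\,d\pi\ge0$.*

Suppose that $\pi_k=\mu_k/|\mu_k|$, where $\mu_k$ is an adapted random finite measure of mass $|\mu_k|$, and that
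$$\mathbb E\Big[\int\varphi\,d\mu_{k+1}\,\Big|\,\mathcal F_k\Big]=\int\varphi\,d\mu_k\tag{6}$$
for every nonnegative $\mathcal F_k$-measurable random function $\varphi$ of the model. This holds for exact posteriors with $\mu_k=\pi_k$. It also holds for a prior weighted by likelihood ratios against the true plant.

**Proposition 1.** *Let $j$ and $j'$ be stopping times and let $w>0$. For $j\le k<j'$, let $K_k$ be $\mathcal F_k$-measurable sets of models, decreasing in $k$. Suppose that $\pi_k(K_k)\ge1-p/2$, and that each of $Z_{j,k-1}$ and $Z_{j,k}$ varies by at most $w$ over $K_k$. Put $\theta=\sqrt p/w$ and $V_k=\int_{K_k}e^{\theta Z_{j,k}}d\mu_k$. Then:*

*(a) Pathwise, $V_k\le\int_{K_k}e^{\theta Z_{j,k-1}}d\mu_k$.*

*(b) For $v>0$, $\ \mathbb P(V_k\ge v\text{ for some }j\le k<j')\le\mathbb E\big[|\mu_j|;\,j<\infty\big]/v$.*

*(c) If $F\in K_k$, then $Z_{j,k}(F)\le w+\theta^{-1}\log(2V_k/|\mu_k|)$.*

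The proposition does not require the posterior variance of $\mathrm{CBC}_k$ to be small. Its exponent is set by $w$, the uncertainty about the deficit already incurred. For exponential CBFs, $w$ is small for every input sequence, because $\mathrm{CBC}_F$ is a combination of time derivatives of $h(x(t))$.

## 5. Horizon-Free Safety for Arbitrary Priors

Let $F$ have any Borel law $\Pi$ on $\mathcal M_r$, and let $\pi_k$ be its conditional law given $\mathcal F_k$. The data may include arbitrary further measurements. Put
$$\varepsilon=\tau+\varrho^{1/r}.$$

**Theorem 1.** *There are $C,c>0$, depending only on $\mathcal X,\mathcal U,h$ and $P$, such that for every prior $\Pi$ on $\mathcal M_r$, every controller and every $R\ge1$,*
$$\mathbb P(\text{failure})\le\frac3p\,\Pi(\|G\|>R)+C\Big(\frac{R^r}{\zeta}\Big)^{n+m+2}\exp\Big(-\frac{c\sqrt p\,\zeta}{R^{r+1}(\varepsilon+b)}\Big).\tag{7}$$

The confidence level enters the exponent through $\sqrt p/(\varepsilon+b)$. Thus any level, however low, gives any desired horizon-free risk once $\varepsilon+b$ is small enough.

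**Corollary 1.** *In the setting of Theorem 1, fix $\Pi$, $p$ and $\zeta$, and let $b=0$.*

*(a) The failure probability tends to zero with $\varepsilon$, uniformly over controllers and sensors.*

*(b) For some $c'>0$, it is $O(e^{-c'/\varepsilon})$ if $\Pi$ has bounded support, and $O(\exp(-c'\varepsilon^{-2/(r+3)}))$ if $\Pi$ is Gaussian.*

*(c) If $\Pi(\|G\|\le R)=1$, then (5) may be replaced by the affine constraint $\mathbb E_{\pi_k}[\mathrm{CBC}_k]\ge\zeta$. The failure probability is then at most $C(R^r/\zeta)^{n+m+2}\exp\big(-c\zeta^2/(R^{2r+1}\varepsilon)\big)$.*

## 6. Horizon-Free Safety with Gaussian Process Regression

We now take exact states, $\varrho=0$, and noisy derivative measurements
$$Y_k=F(x_k)\underline u_k+\xi_k,$$
where $\xi_k\sim\mathcal N(0,\sigma^2I)$ is independent of $\mathcal F_k$ and $\sigma>0$. The plant $F\in\mathcal M_r$ is fixed.

Let $\Pi$ be a Gaussian measure on $C^r(\mathcal D)$ with $\Pi(\mathcal M_r)=1$, mean $M_0$ and RKHS $\mathcal H$. Examples are given in Appendix B.1. The belief $\pi_k$ is the usual regression posterior from the samples stored before step $k$. Regression ignores what the state increments reveal about $F$, so Theorem 1 does not apply to it.

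Let $v_k(x,u)$ be the trace of the covariance of $G(x)\underline u$ under $\pi_k$. Let $\gamma_N$ be the maximal information gain, that is, the supremum of $\frac12\log\det(I+\sigma^{-2}\mathbf K)$. Here $\mathbf K$ ranges over the prior covariance matrices of $G(x)\underline u$ at $N$ points of $\mathcal X\times\mathcal U$.

The decision to store sample $k$ is $\mathcal F_k$-measurable. Every sample of the run with $v_k(x_k,u_k)>\sigma^2\tau$ must be stored. Let the integer $N\ge1/\tau$ bound the number of stored samples. Two cases are of interest.

- *Full storage.* Every sample is stored and the run is limited to $N$ steps.
- *Triggered storage.* Only the required samples are stored, in the manner of Umlauft and Hirche (2020). Each adds more than $\frac12\log(1+\tau)\ge\tau/4$ to the information gain. So any $N\ge\max(1,4\gamma_N)/\tau$ is valid **over the infinite horizon**.

**Theorem 2.** *Let $\delta\in(0,1)$. Suppose that $\|F\|\le B$ and that some $G_*\in M_0+\mathcal H$ satisfies*
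$$\|G_*-M_0\|_{\mathcal H}\le B,\qquad N\sup_{\mathcal X\times\mathcal U}|(G_*-F)\underline u|^2\le\sigma^2B^2.$$
*Put*
$$\Gamma=\gamma_N+B^2+\log\frac{N+2}{\delta},\qquad\kappa=\frac1{\max(2,\,2r-1)}.$$
*There is $C$, depending only on $\mathcal X,\mathcal U,h,P,\Pi$ and $\sigma$, such that $\mathbb P(\text{failure})\le\delta$ for every controller whenever*
$$\zeta\ge C\,(\Gamma/p)^{(r+3)/2}\,(\tau^\kappa+b).\tag{8}$$

If $F\in M_0+\mathcal H$, take $G_*=F$. For squared exponential kernels with triggered storage,
$$\Gamma=O\big(\log^{n+1}(2/\tau)+\log(1/\delta)\big).$$
This holds for RKHS plants and, with probability $1-\delta$, for plants drawn from the prior (Appendix B.2). In these cases a fixed small period, a fixed confidence level and finitely many stored samples give a horizon-free guarantee.

The information gain appears here as it does in uniform confidence bounds. It multiplies $\tau^\kappa$, however, and the multiplier $\beta$ in the filter stays constant.

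## 7. Extension to Infeasible Constraints

Before any data arrive, (5) may have no solution. Choose $u^{(0)},\dots,u^{(m)}\in\mathcal U$ whose affine hull contains $\mathcal U$, and a positive multiple $\ell$ of $\tau$. The *probing filter* applies any solution of (5) if one exists. Otherwise it applies $u^{(0)},\dots,u^{(m)}$ in turn, each for time $(r+1)\ell$, and then resumes. Probes of this kind were used by Ornik et al. (2020).

Call $F$ *strictly feasible* if $\max_{u\in\mathcal U}\mathrm{CBC}_F(x,u)\ge2\zeta$ on $\mathcal X$. Let $\mathcal E$ be the event that $F$ is strictly feasible, (3) holds, and the state leaves $\mathcal C$ no later than the first instant $t_k$ with $x_k\notin\mathcal X$.

**Theorem 3.** *Use the probing filter.*

*(a) In the setting of Theorem 1, let $\Pi(\|G\|\le R)=1$. Let $\ell$ be the least positive multiple of $\tau$ with $\ell\ge\varrho^{1/(r+1)}$. Then*
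$$\mathbb P(\mathcal E)\le C\Big(\frac{R^r}\zeta\Big)^{n+m+2}\exp\Big(-\frac{c\sqrt{p(1-p)}\,\zeta^2}{R^{2r+2}\,\ell}\Big).$$

*(b) In the setting of Theorem 2 with triggered storage, let $\ell$ be the least multiple of $\tau$ with $\ell\ge\tau^{1/(2r+1)}$. Then $\mathbb P(\mathcal E)\le\delta$ if $\zeta^2\ge C_p\,\Gamma^{r+2}\tau^{1/(2r+1)}$, where $C_p$ also depends on $p$.*

No initial data, backup controller or sign of the input gain is needed. This extends the type of guarantee in Capone et al. (2025) to every relative degree, with a constant confidence multiplier.

## 8. Counterexamples

In place of simulations, we give three examples that delimit the theorems. By Corollary 1(c), for bounded priors, any rule that keeps the posterior mean above a positive margin is sound. The first example is a converse.

**Proposition 2.** *Let $\alpha_1,\dots,\alpha_m$ be real numbers with negative average. For every $r$ there are a finitely supported prior and an initial state satisfying (3) with the following property. For all small $\tau$, some sensor with $\varrho=O(\tau)$ and some input sequence make the exact posterior law of $\mathrm{CBC}_k$ equal to $\frac1m\sum_i\delta_{\alpha_i}$ at every step. The state stays in $\mathcal X$ and leaves $\mathcal C$ with probability one.*

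Take $m-1$ of the values equal to $\zeta$ and the last equal to $-m$. Then (4) holds at every step with $p=1-1/m$. The problem persists with exact states and GP regression.

**Proposition 3.** *For every $p<1$ there are a relative degree $r$, a finite-dimensional Gaussian prior on $\mathcal M_r$, an initial state satisfying (3), a time $t_*$ and a periodic input sequence with the following property. Take any plant in the support of the prior, and use regression with full storage. With probability tending to one as $\tau\to0$, the chance constraint (4) holds at all steps up to $t_*$, the state stays in $\mathcal X$ up to $t_*$, and $h(x(t_*))<0$.*

In this example the posterior on $[0,t_*]$ converges to the prior as $\tau\to0$. So the barrier condition need not be learned under fast sampling.

**Proposition 4.** *For every $r$, $p$ and $a>0$ there are a one-parameter Gaussian prior, a plant equal to its mean, sets $\mathcal X,\mathcal U$ and $c_0>0$ with the following property. Let $1/\tau$ be a large integer and $\zeta\le a\tau^\kappa$. Then the regression filter with full storage and $b=0$ that meets (5) with equality fails during $[0,1]$ with probability at least $c_0$, from a suitable initial state.*

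Here $\Gamma=O(\log(1/(\tau\delta)))$, so the exponent $\kappa$ in (8) is optimal. This is a lower bound for the regression filter, not for all controllers.

## 9. Conclusion

In a bounded operating region, with a prior that encodes the relative degree and with fast enough sampling, the pointwise Cantelli constraint controls the risk of the whole trajectory at any fixed confidence level. With the exact posterior and accurate states this holds for every prior. With GP regression it holds for kernels of small information gain. The chance constraint has no such property. We have not optimized the constants, and we give no guarantee at coarse sampling. Regression with rough kernels, for which (8) is vacuous, remains open.

## Appendix A. Notation

The constants $C,c$ may change from line to line, with the dependence stated in each theorem. For $G\in\mathcal M_r$ with $\|G\|\le R$ and $R\ge1$, the product rule gives, on $\mathcal D\times\mathcal U$,
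$$|G\underline u|\le CR,\qquad|\eta_G^i|+|\nabla_{x,u}\eta_G^i|\le CR^i\quad(i\le r).\tag{9}$$
The definition of $\mathcal M_r$ gives
$$\nabla\eta_G^i\cdot G\underline u=\eta_G^{i+1}\quad(i<r).\tag{10}$$
We use Ville's inequality: a nonnegative supermartingale with initial mean $a$ ever reaches $v$ with probability at most $a/v$. We also use Fernique's theorem: the norm of a Gaussian element of a separable Banach space has a sub-Gaussian tail. Beliefs are frozen after the run ends.

## Appendix B. Remarks

### B.1 Gaussian priors with relative degree $r$

For $r=1$ there is no structural restriction. For $r=2$ the restriction $\nabla h^\top g\equiv0$ is linear. For any $r$, one may take $h=x_1$ and $\dot x_i=f_i(x_1,\dots,x_{i+1})$ for $i<r$, with Gaussian $f_i$ and arbitrary Gaussian entries in the other rows. The uncertainty may therefore be unmatched. Our results do not cover priors that ignore the relative degree.

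### B.2 Squared exponential kernels

Let the entries of $G-M_0$ be linear combinations, with smooth coefficients, of finitely many independent squared exponential processes, each in some of the coordinates.

Each process has information gain $O(\log^{n+1}(N+1))$ (Srinivas et al., 2010, Theorem 5). The same holds for $\gamma_N$, since information gain is subadditive over independent summands and bounded coefficients only rescale the noise. Triggered storage thus allows $N=O(\tau^{-1}\log^{n+1}(2/\tau))$.

For plants drawn from the prior, let $\nu$ be the law of one process and $A$ the sup-norm ball of radius $1/(N+1)$. Then $\nu(A)\ge\exp(-C\log^{n+1}(N+1))$ (van der Vaart and van Zanten, 2009, Lemma 4.6). Borell (1975) gives
$$\nu(A+t\mathcal H_1)\ge\Phi(\Phi^{-1}(\nu(A))+t),$$
where $\mathcal H_1$ is the RKHS unit ball and $\Phi$ is the normal distribution function. Together with Fernique's theorem, this shows that $B^2=C(\log^{n+1}(N+1)+\log(1/\delta))$ is admissible with probability $1-\delta$.

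### B.3 Sources of the ideas

The Cauchy–Schwarz step in Lemma 1 is that of the Hansen and Jagannathan (1991) bound. For observed increments, a time-uniform Cantelli inequality is due to Dubins and Savage (1965). That the errors of Bayesian forecasts average out goes back to Dawid (1982). Lemma 3 is a Landau–Kolmogorov inequality. Lemma 4 follows Kakade et al. (2005) and Abbasi-Yadkori (2012). To our knowledge, Proposition 1 and its use for barrier conditions are new.

## Appendix C. Proofs

### C.1 Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Extend $\omega$ by zero outside $K$. If $a\le\omega\le a'$ on $K$, then $(\omega-a)(a'-\omega)\ge0$ there, so
$$\mathbb E[\omega^2\mid K]\le(a+a')\mathbb E[\omega\mid K]-aa'\le\frac{(a+a')^2}{4aa'}\,\mathbb E[\omega\mid K]^2.$$
With $a'=e^{\sqrt p}a$, the fraction equals $\cosh^2(\sqrt p/2)\le e^{p/4}$. Hence
$$\frac{\mathbb E\omega^2}{(\mathbb E\omega)^2}\le\frac{e^{p/4}}{1-p/2}\le\frac1{1-p}=1+\beta^2,$$
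that is, $\mathrm{sd}\,\omega\le\beta\,\mathbb E\omega$. Therefore
$$\mathbb E[\omega Y]\ge\mathbb E\omega\,\mathbb EY-\mathrm{sd}\,\omega\ \mathrm{sd}\,Y\ge0.\qquad\square$$

**Proposition 1.** Define
$$\omega=\int_0^1\exp\big(\theta(sZ_{j,k}+(1-s)Z_{j,k-1})\big)\,ds.$$
Its values on $K_k$ differ by a factor of at most $e^{\theta w}=e^{\sqrt p}$, and
$$e^{\theta Z_{j,k}}-e^{\theta Z_{j,k-1}}=-\theta\tau\chi_k\,\omega\,(\mathrm{CBC}_k-\zeta).$$
Lemma 1 gives (a).

By (a) and $K_{k+1}\subset K_k$,
$$V_{k+1}\mathbf 1\{k+1<j'\}\le\mathbf 1\{k<j'\}\int_{K_k}e^{\theta Z_{j,k}}d\mu_{k+1}.$$
The integrand is an $\mathcal F_k$-measurable function of the model. By (6), $V_k\mathbf 1\{k<j'\}$ is a nonnegative supermartingale from time $j$ on. Since $V_j\le|\mu_j|$, Ville's inequality gives (b).

Part (c) follows from $V_k\ge\frac12|\mu_k|e^{\theta(Z_{j,k}(F)-w)}$. $\square$

### C.2 Two deterministic lemmas

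Put $z_0=\zeta/(2+2\lambda_r)$.

**Lemma 2.** *Let $\|F\|\le R$ and $R^{r+1}(\tau+\varrho+b)\le c\zeta$, with $R\ge1$ and $c$ small enough. If $Z_{j,k}(F)\le z_0$ for every window with $k<T$, there is no failure.*

*Proof.* During a step $k<T$, the state stays within $\varrho+CR\tau<1$ of $x_k$, hence in $\mathcal D$.

An interval in $[0,t_T]$ of length at most one consists of a possibly empty window and at most two partial steps. By (9), the integral of $\zeta-\mathrm{CBC}_F$ over it is at most
$$z_0+CR^{r+1}(\tau+\varrho+b)\le2z_0.$$
Thus, for $v\le t\le t_T$,
$$S(v):=\int_{t-v}^t(\zeta-\mathrm{CBC}_F)\le2z_0(1+v).$$
Write $\lambda=\lambda_r$. Solving $\dot\psi_{r-1}=-\lambda\psi_{r-1}+\mathrm{CBC}_F$, using (3) and integrating by parts,
$$\psi_{r-1}(t)\ge\frac\zeta\lambda-e^{-\lambda t}S(t)-\lambda\int_0^te^{-\lambda v}S(v)\,dv\ge\frac\zeta\lambda-2z_0\Big(1+\frac1\lambda\Big)=0.$$
By (3), $\psi_{r-2},\dots,\psi_0$ are nonnegative in turn. $\square$

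**Lemma 3.** *Let $q\ge1$ be an integer, $0<\ell\le1$ and $I=[a,a+q\ell]$. Let $d_0,\dots,d_{q-1}$ be absolutely continuous on $I$, with $\dot d_i=d_{i+1}+e_i$ and $|d_q|\le M$. Suppose that for $0\le i<q$,*
$$\int_I|e_i|\le M\ell^q,\qquad|d_0(a+i\ell)|\le M\ell^q.$$
*Then $|d_i|\le C_qM\ell^{q-i}$ on $I$ for all $i<q$.*

*Proof.* For $s,t\in I$, variation of constants gives
$$d_0(s)=\sum_{i<q}d_i(t)\frac{(s-t)^i}{i!}+\sum_{i<q}\int_t^s\frac{(s-v)^i}{i!}e_i(v)\,dv+\int_t^s\frac{(s-v)^{q-1}}{(q-1)!}d_q(v)\,dv.$$
The integrals are at most $C_qM\ell^q$ in absolute value. The first sum is a polynomial in $(s-t)/\ell$ of degree less than $q$, with coefficients $d_i(t)\ell^i/i!$. It is bounded by $C_qM\ell^q$ at $q$ unit-spaced points of $[-q,q]$. Lagrange interpolation bounds its coefficients by $C_qM\ell^q$. $\square$

### C.3 Proofs of Theorem 1 and Corollary 1

We may assume $R^{r+1}(\varepsilon+b)\le c\zeta$ with $c$ small, since otherwise (7) is trivial for large $C$.

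Let $\mathcal B=\{G\in\mathcal M_r:\|G\|\le R\}$. Let $S$ be the smaller of $T$ and the first $k$ with $\pi_k(\mathcal B^c)>p/2$. Ville's inequality for the martingale $\pi_k(\mathcal B^c)$ gives
$$\mathbb P(F\notin\mathcal B\text{ or }S<T)\le3\,\Pi(\mathcal B^c)/p.\tag{11}$$

**Step 1: The past deficit is known accurately.** Let $K_k$ consist of the $G\in\mathcal B$ that have a solution $\tilde x:[0,t_k]\to\mathcal D$, under the applied inputs, with $|\tilde x(t_l)-x_l|\le\varrho$ for all $l\le k$. These sets decrease. They are measurable, because the condition is closed jointly in the data and $G$.

For $k\le T$, the true trajectory shows that $F\in\mathcal B$ implies $F\in K_k$. Hence, almost surely, $\pi_k(K_k)=\pi_k(\mathcal B)\ge1-p/2$ for $k<S$.

Take a window $j,\dots,k$ with $k<T$. Take $G,G'\in K_k$ with solutions $\tilde x,\tilde x'$, and put
$$d_i=\eta_G^i(\tilde x,u)-\eta_{G'}^i(\tilde x',u).$$
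Let $\ell\le\varepsilon$ be the least positive multiple of $\tau$ with $\ell^r\ge\varrho$. By (9) and (10),
$$\dot d_i=d_{i+1},\qquad|d_r|\le CR^r,\qquad|d_0(t_l)|\le C\ell^r.$$

If $t_k-t_j\ge r\ell$, cover $[t_j,t_k]$ by subintervals of length $r\ell$ that start at sampling instants. Lemma 3 gives $|d_i|\le CR^r\ell$ for $i<r$. Therefore
$$\Big|\int_{t_j}^{t_k}\sum_{i\le r}a_id_i\Big|=\Big|d_{r-1}(t_k)-d_{r-1}(t_j)+\int_{t_j}^{t_k}\sum_{i<r}a_id_i\Big|\le CR^r\ell.$$
If $t_k-t_j<r\ell$, the same bound follows directly from (9).

Now replace the integral by the sum at the measured states, drop the uncertified steps, and add step $k$ if needed. This costs $CR^{r+1}(\tau+\varrho+b)$. So $Z_{j,k-1}$ and $Z_{j,k}$ each vary over $K_k$ by at most
$$w=CR^{r+1}(\varepsilon+b).$$
Put $\nu=z_0/20$. By our first assumption, $w\le2\nu$.

**Step 2: The belief is revised finitely often.** Define
$$m_k(x,u)=\int_{\mathcal B}\big(\zeta-\mathrm{CBC}_G(x,u)\big)\,d\pi_k(G).$$
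At each point this is a martingale bounded by $CR^r$, and each $m_k$ is $CR^r$-Lipschitz. Choose a net $\mathcal N\subset\mathcal X\times\mathcal U$ of at most $C(R^r/\zeta)^{n+m}$ points, so that moving to the nearest net point changes any $m_k$ by at most $\nu$.

Set $j_0=0$. Let the *revision time* $j_{i+1}$ be the first $k>j_i$ with $\max_{\mathcal N}|m_k-m_{j_i}|>\nu$. Increments of a bounded martingale between successive stopping times are orthogonal. Summing their second moments over the net gives
$$\sum_{i\ge1}\mathbb P(j_i<\infty)\le|\mathcal N|\,CR^{2r}/\nu^2\le C(R^r/\zeta)^{n+m+2}.\tag{12}$$

**Step 3: No risk is incurred between revisions.** Suppose $F\in\mathcal B$. Take a window $j,\dots,k$ with $k<S$ and no revision time in $(j,k]$.

At a certified step $l$, Lemma 1 with $K=\mathcal B$ and $\omega=1$ gives $m_l(x_l,u_l)\le0$. Also $|m_k-m_l|\le4\nu$ everywhere. Hence
$$\int_{K_k}Z_{j,k}\,d\pi_k=\tau\sum_{l=j}^k\chi_l\,m_k(x_l,u_l)\le4\nu.$$
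Since $\pi_k(K_k)\ge1/2$, Step 1 gives
$$Z_{j,k}(F)\le w+8\nu.\tag{13}$$

**Step 4: Windows that start at a revision.** Apply Proposition 1 with $\mu_k=\pi_k$, $j=j_i$ and $j'=\min(S,j_i+\lfloor1/\tau\rfloor)$. By parts (b) and (c), outside an event of probability $2e^{-8\theta\nu}\,\mathbb P(j_i<\infty)$, the bound (13) holds on $\{F\in\mathcal B\}$ for all windows that start at $j_i$ and end before $S$.

Split an arbitrary window at its first revision time in $(j,k]$, if there is one. Outside these events and the event in (11),
$$Z_{j,k}(F)\le2w+16\nu\le z_0$$
for all windows with $k<T$. Lemma 2 then excludes failure. Summing the exceptional probabilities with (12) proves (7). $\square$

**Corollary 1.** For (a), choose $R$ large and then $\varepsilon$ small. For (b), fix $R$ in the bounded case. In the Gaussian case, take $R=\varepsilon^{-1/(r+3)}$ and use Fernique's theorem.

For (c), the standard deviation is at most $CR^r$. So the mean constraint implies (5) with margin $\zeta/2$ and $\beta=\zeta/(2CR^r)$. The corresponding level satisfies $\sqrt p\ge c\zeta/R^r$, and (7) applies. $\square$

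### C.4 Proof of Theorem 2

Put $\Delta_l(G)=(G-F)(x_l)\underline u_l$ and
$$L_k(G)=\prod_{l<k\text{ stored}}\exp\Big(\frac{\xi_l\cdot\Delta_l(G)}{\sigma^2}-\frac{|\Delta_l(G)|^2}{2\sigma^2}\Big),\qquad d\mu_k=L_k\,d\Pi.$$
The function $L_k$ is the regression likelihood divided by its value at $F$. So $\pi_k=\mu_k/|\mu_k|$. Each $L_k(G)$ is a martingale of mean one, and (6) holds.

Let $\delta'=\delta/(N+2)$. Let $S$ be the first $k$ at which $|\mu_k|$ or $L_k(2F-G_*)$ exceeds $1/\delta'$. By Ville's inequality, $\mathbb P(S<\infty)\le2\delta'$.

For a window $j,\dots,k$, define
$$Q_{j,k}(G)=\sum_{l=j}^{k-1}|\Delta_l(G)|^2,\qquad R_{j,k}(G)=\max\big(1,\|F\|,\|G\|,Q_{j,k}(G)^{1/4}\big).$$

**Lemma 4.** *For every window with $k<S$ and $k\le T$, and every $q\ge1$,*
$$|\mu_k|\ge e^{-2\Gamma},\qquad\int R_{j,k}^q\,d\pi_k\le C_q\Gamma^{q/2}.$$

*Proof.* Let $\Psi$ map $G\in\mathcal H$ to the vector of values $G(x_l)\underline u_l/\sigma$ at the stored steps $l<k$. Put $A=I+\Psi^*\Psi$, and let $M_k$ be the mean of $\pi_k$. Completing the square in the Gaussian marginal likelihood gives
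$$\log|\mu_k|=\log L_k(G_*)-\tfrac12\|G_*-M_0\|_{\mathcal H}^2-\tfrac12\log\det A+\tfrac12\|A^{1/2}(G_*-M_k)\|_{\mathcal H}^2.$$
We have $\frac12\log\det A\le\gamma_N$. Moreover,
$$L_k(G_*)\,L_k(2F-G_*)=\exp\Big(-\sigma^{-2}\sum_{l<k\text{ stored}}|\Delta_l(G_*)|^2\Big)\ge e^{-B^2},$$
so $L_k(G_*)\ge\delta'e^{-B^2}$. This gives $|\mu_k|\ge e^{-2\Gamma}$. Since $|\mu_k|\le1/\delta'$, it also gives
$$\|A^{1/2}(G_*-M_k)\|_{\mathcal H}^2\le4\Gamma.\tag{14}$$

The space $\mathcal H$ embeds continuously in $C^r(\mathcal D)$, so $\|M_k\|\le C\sqrt\Gamma$. For any fixed sample locations, the centered prior is the convolution of the centered posterior with a centered Gaussian measure. By Jensen's inequality, the moments of $\|G-M_k\|$ under $\pi_k$ are at most those of $\|G-M_0\|$ under $\Pi$. Hence $\int\|G\|^qd\pi_k\le C_q\Gamma^{q/2}$.

It remains to bound $Q_{j,k}$. The sum of $v_k(x_l,u_l)$ over all stored steps $l<k$ equals
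$$\sigma^2\operatorname{tr}(\Psi A^{-1}\Psi^*)\le\sigma^2\log\det A\le2\sigma^2\gamma_N.$$
At an unstored step, $v_k(x_l,u_l)\le v_l(x_l,u_l)\le\sigma^2\tau$. Thus
$$\sum_{l=j}^{k-1}v_k(x_l,u_l)\le3\sigma^2\Gamma.$$
By (14) and Cauchy–Schwarz, $|(M_k-G_*)(x)\underline u|^2\le4\Gamma v_k(x,u)$. Also $Q_{j,k}(G_*)\le\sigma^2B^2$, because $N\ge1/\tau$. Together these give $\int Q_{j,k}\,d\pi_k\le C\Gamma^2$.

Under $\pi_k$, $Q_{j,k}^{1/2}$ is the Euclidean norm of a Gaussian vector. Its $L^q$ norm is at most $C_q$ times its $L^2$ norm, in any dimension. The claim follows. $\square$

**The past deficit.** Take $R=C\sqrt{\Gamma/p}$ and, for a window with $k<\min(S,T)$,
$$K_k=\{G\in\mathcal M_r:R_{j,k}(G)\le R\}.$$
These sets decrease in $k$ and contain $F$. By Lemma 4 and Markov's inequality, $\pi_k(K_k)\ge1-p/2$. Condition (8) implies the smallness hypothesis of Lemma 2, so the trajectory stays in $\mathcal D$.

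For $G\in K_k$, evaluate $d_i=\eta_G^i-\eta_F^i$ along the *true* trajectory. Then $d_0=0$ and, by (10),
$$\dot d_i=d_{i+1}+e_i,\qquad e_i=-\nabla\eta_G^i\cdot(G-F)\underline u\qquad(i<r).$$
Within one step, $(G-F)\underline u$ changes by at most $CR^2\tau$. So the integral of its square over $[t_j,t_k]$ is at most $CR^4\tau$. By Cauchy–Schwarz, on every subinterval $I$,
$$\int_I|e_i|\le CR^{r+1}\sqrt{\tau|I|}.\tag{15}$$

Let $\ell=\tau^{1/(2r-1)}$, so that $\sqrt{\tau\ell}=\ell^r$. If $t_k-t_j\ge r\ell$, Lemma 3 gives $|d_i|\le CR^{r+1}\ell$ for $i<r$. Using $d_r=\dot d_{r-1}-e_{r-1}$ and (15),
$$\Big|\int_{t_j}^{t_k}(\mathrm{CBC}_G-\mathrm{CBC}_F)\Big|\le CR^{r+1}(\ell+\sqrt\tau)\le CR^{r+1}\tau^\kappa.$$
For shorter windows this follows from (9). Passing to sums as in Appendix C.3, Proposition 1 applies with
$$w=CR^{r+1}(\tau^\kappa+b).$$

**Conclusion.** Let $j_i$, for $i\le N$, be the step after the $i$-th stored sample.

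Suppose no $j_i$ lies in $(j,k]$. Then $\mu_j=\dots=\mu_k$, and iterating Proposition 1(a) gives $V_k\le|\mu_k|$. By part (c),
$$Z_{j,k}(F)\le w+\theta^{-1}\log2.$$

For windows that start at $j_i$, use part (b) with $j'=\min(S,T,j_i+\lfloor1/\tau\rfloor)$. Optional stopping gives $\mathbb E[|\mu_{j_i}|;j_i<\infty]\le1$. So, except with probability $\delta'$, all these windows have $V_k<1/\delta'$. Part (c) and Lemma 4 then give
$$Z_{j_i,k}(F)\le w+4\Gamma/\theta.$$

Split each window at its first $j_i$ in $(j,k]$. With probability at least $1-(N+2)\delta'=1-\delta$, we have $S=\infty$, and every window with $k<T$ satisfies
$$Z_{j,k}(F)\le C\,\Gamma w/\sqrt p\le C(\Gamma/p)^{(r+3)/2}(\tau^\kappa+b).$$
By (8) this is at most $z_0$, and Lemma 2 applies. $\square$

### C.5 Proof of Theorem 3

In (a), we may assume $R^{2r+2}\ell\le c\zeta^2$, since otherwise the bound is trivial. In (b), we work on the event of probability $1-\delta$ from Appendix C.4. Put $\Lambda=R^{r+1}$ in (a) and $\Lambda=\Gamma^{(r+1)/2}$ in (b). Define the run with budget
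$$b=C(1+\beta)\Lambda\ell/\zeta.$$
We show that this budget is never exceeded.

Let $j,\dots,k$ be a window with $k\le T$ and $x_k\in\mathcal X$. Suppose a probe starts at $j$ and is complete by $t_k$. Consider the functions $d_i$ that compare a model $G$ with $F$. In (a), these are the functions of Appendix C.3, with $G\in K_k$. In (b), they are those of Appendix C.4, and we write $R=R_{j,k}(G)$.

On each segment of the probe the input is constant. So $d_r$ is absolutely continuous there, and $d_{r+1}:=\dot d_r$ is bounded by $CR^{r+1}$. Lemma 3 applies with $q=r+1$, $e_r=0$ and $M=CR^{r+1}$. In (a) this uses $\varrho\le\ell^{r+1}$. In (b) it uses (15) and $\sqrt{\tau\ell}\le\ell^{r+1}$. Hence $|d_i|\le CR^{r+1}\ell$ on the segment for all $i\le r$.

By (9), moving the state arguments to $x_k$ costs at most $CR^{r+1}(t_k-t_j)$. The barrier condition is affine in $u$, and the probe inputs affinely span $\mathcal U$. Therefore
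$$\sup_{u\in\mathcal U}|\mathrm{CBC}_G(x_k,u)-\mathrm{CBC}_F(x_k,u)|\le CR^{r+1}(t_k-t_j).$$
The $L^2(\pi_k)$ norm of the left side is at most $C\Lambda(t_k-t_j)$. This follows from $\pi_k(K_k)=1$ in (a), and from Lemma 4 in (b).

If $F$ is strictly feasible, an input with $\mathrm{CBC}_F(x_k,u)\ge2\zeta$ therefore satisfies (5) whenever
$$t_k-t_j\le\bar t:=\frac{c\zeta}{(1+\beta)\Lambda}.$$
So successive probes start more than $\bar t$ apart. A window meets at most $2+1/\bar t$ probes, and its uncertified time is at most $C\ell/\bar t\le b$. The run can thus end only with $x_T\notin\mathcal X$, and $\mathcal E$ implies failure.

Substituting $b$ into (7), with $\varepsilon\le2\ell$ and $1+\beta\le\sqrt{2/(1-p)}$, gives (a). Substituting it into (8), with $\tau^\kappa\le\ell\le2\tau^{1/(2r+1)}$, gives (b). $\square$

### C.6 Proofs of the counterexamples

**Proposition 2.** Take $x=(y,\dot y,\dots,y^{(r-1)})$, $h=y$ and
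$$P(d/dt)\,y=\sum_{i=1}^m\alpha_{i+J}\,u_i,$$
where indices are taken modulo $m$ and the unknown $J$ is uniform. Fix an initial state satisfying (3). At step $k$, apply the unit vector with index $k$ modulo $m$. Then $\mathrm{CBC}_k=\alpha_{k+J}$, whatever the state.

Let $\bar\alpha<0$ be the average of the $\alpha_i$. Let $\bar x$ solve $P(d/dt)\bar y=\bar\alpha$ from the same initial state, and let $\mathcal X$ contain its unit neighborhood. The difference of the two forcing terms has a primitive of size $O(\tau)$. Since $P$ is Hurwitz, integration by parts gives $\sup_t|x-\bar x|=O(\tau)$ for every $J$.

A sensor with $\varrho=O(\tau)$ may therefore report $x_k=\bar x(t_k)$. The posterior then equals the prior at every step. Finally, $\bar y(t)\to\bar\alpha/P(0)<0$, so $y$ becomes negative when $\tau$ is small. $\square$

**Proposition 3.** Let $\vartheta_1,\dots,\vartheta_m$ be independent standard Gaussians. We have $(\mathbb E\vartheta_1^d)^{1/d}\to\infty$ along even $d$. By the law of large numbers, we can choose an even $d$ and then $m$ such that
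$$\mathbb P\Big(-1-\vartheta_1^d+\frac1m\sum_l\vartheta_l^d\ge2\Big)>p.\tag{16}$$

Let $r=d+1$ and $h=z_1$. Consider the system
$$\dot s_{l,i}=\vartheta_ls_{l,i+1}\quad(1\le i<d),\qquad\dot s_{l,d}=u_l\qquad(1\le l\le m),$$
$$\dot z_1=z_2-\sum_l\vartheta_ls_{l,1},\qquad\dot z_i=z_{i+1}\quad(1<i<r),\qquad\dot z_r=u_0-\sum_{i<r}a_iz_{i+1}.$$
It is affine in $\vartheta$, so the prior is Gaussian. For $1\le i\le d$ we have $\eta^i=z_{i+1}-\sum_l\vartheta_l^is_{l,i}$. So the system lies in $\mathcal M_r$, and
$$\mathrm{CBC}=u_0-\sum_l\vartheta_l^du_l-\sum_{i=1}^da_i\sum_l\vartheta_l^is_{l,i}.\tag{17}$$

Start with $s=0$ and with $z$ satisfying (3). At step $k$, apply $u_0=-1$ and
$$u_l=\mathbf 1\{l\equiv k\ (\mathrm{mod}\ m)\}-1/m.$$
Each $u_l$ averages to zero over a cycle. So, for any fixed plant, $s=O(\tau)$ on bounded time intervals. Hence $z_1$ converges to the solution of $P(d/dt)y=-1$, which is negative at some time $t_*$. Let $\mathcal X$ contain the limiting trajectory on $[0,t_*]$ in its interior.

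The regressors of $\vartheta$ are coordinates of $s$. Up to $t_*$, their squares sum to $O(\tau)$. Thus the posterior covariance is $I+O(\tau)$. By Doob's inequality, the posterior mean tends to zero in probability, uniformly over these steps. So $\pi_k$ converges to the prior in total variation, in the same sense.

The last term of (17) tends to zero in prior probability, uniformly in $k$. The remaining terms have the prior law of the variable in (16). Since $\zeta\le1$, (4) holds at all these steps with probability tending to one. $\square$

**Proposition 4.** Take $h=z_1$, write $z_{r+1}=u$, and consider
$$\dot z_1=z_2+\vartheta s^{r-1},\qquad\dot z_i=z_{i+1}\quad(2\le i\le r),\qquad\dot s=1,\quad s(0)=0.$$
The prior is $\vartheta\sim\mathcal N(0,1)$, the plant is $\vartheta=0$, and $\sigma=1$. Then
$$\mathrm{CBC}=\sum_{i=0}^ra_iz_{i+1}+\vartheta\rho(s),\qquad\rho(s)=\sum_{i=1}^ra_i\Big(\frac d{ds}\Big)^{i-1}s^{r-1},$$
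and $1\le\rho\le C$ on $[0,1]$.

With $\xi_l$ denoting the noise in $\dot z_1$, the posterior is $\mathcal N(m_k,v_k)$, where
$$I_k=\sum_{l<k}t_l^{2r-2},\qquad v_k=\frac1{1+I_k},\qquad m_k=v_k\sum_{l<k}t_l^{r-1}\xi_l.$$
Equality in (5) means
$$\mathrm{CBC}_k(F)=\zeta+\rho(t_k)(\beta\sqrt{v_k}-m_k).$$

The sequence $m_k$ has the law of $W(I_k)/(1+I_k)$ for a Brownian motion $W$. So $\sup_k|m_k|\le A$ except with probability $2e^{-2A^2}$. On that event, Grönwall's inequality bounds the state and input on $[0,1]$ independently of $\tau$. Choose $\mathcal X$ and $\mathcal U$ to contain these bounds.

Start with equality in (3). Let $\phi$ be the impulse response of $1/P$, which is bounded and positive on $(0,1]$. Put $\phi_k=\int_{t_k}^{t_{k+1}}\phi(1-t)\,dt$. On the same event, with sums over $k<1/\tau$,
$$z_1(1)\le C\zeta+C_A\tau+C\beta\tau\sum_k\sqrt{v_k}-X,\qquad X=\sum_k\phi_k\,\rho(t_k)\,m_k.$$
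For $k\ge2$, $I_k$ is of order $t_k^{2r-1}/\tau$. This gives $\tau\sum_k\sqrt{v_k}\le C\tau^\kappa$.

The variable $X$ is a centered Gaussian, and all covariances $\operatorname{cov}(m_k,m_l)=v_kv_lI_{\min(k,l)}$ are nonnegative. We may therefore bound its variance below using a subset of the steps.

- For $r\ge2$, use $t_k\in[\tau^\kappa,2\tau^\kappa]$, where the covariances are at least $c$.
- For $r=1$, use $t_k\in[1/4,1/2]$, where they are at least $c\tau$.

In both cases $\operatorname{Var}X\ge c\tau^{2\kappa}$.

For small $\tau$ we have $C_A\tau\le\tau^\kappa$. Thus $z_1(1)\le C'\tau^\kappa-X$, with $C'$ independent of $A$ and $\tau$. The event $X>C'\tau^\kappa$ has probability at least some $2c_0>0$, also independent of $A$ and $\tau$. Choosing $A$ with $2e^{-2A^2}\le c_0$ completes the proof. $\square$
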